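\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{The Overflow Bin in Q-Learning for Ergodic Control of Diffusions:\\
A Counterexample and the Sharp Range of Discount Rates}
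\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantized Q-learning for a controlled diffusion on $\R^d$ divides a compact region into small bins and treats its complement as one overflow bin. Bayraktar, Kara, Pradhan and Y\"uksel reach the ergodic criterion through a small discount rate, and leave open whether the undiscounted algorithm is near optimal. We show that it is not, in every dimension $d\ge2$. We construct a model with identity noise, smooth bounded drift, a Lyapunov function common to all controls and a cost in $[0,1]$, whose optimal ergodic cost is close to $0$ while the limit policy of the algorithm costs nearly $1$. The learned values also have the wrong limit. One model does this for all small sampling intervals and all large, finely partitioned convex regions, under i.i.d.\ zero-mean exploration on any finite action set containing the signed coordinate vectors.

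We then determine how much discounting is needed. Let $d\ge 2$, let the regions be convex with boundaries at distance $r_n\to\infty$ from the origin, and let the bin diameters and the discount rates $\alpha_n$ tend to zero. Under i.i.d.\ exploration, the limit policies are near optimal for all uniformly nondegenerate, Lyapunov stable models with bounded Lipschitz data if and only if $\log(1/\alpha_n)=o(r_n)$. In the same class, no discounting is needed for intervals in $d=1$, or if the overflow bin is merged with a bin at the origin of volume $e^{-o(r_n)}$.
\end{abstract}

\section{Introduction}

In this paper, we ask whether the discount can be removed from quantized Q-learning for the ergodic control of a diffusion, and how small it can be made. The state evolves in $\R^d$ according to
\begin{equation}\label{sde}
dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t .
\end{equation}
The algorithm of Bayraktar, Kara, Pradhan and Y\"uksel \cite{BKPY} observes the state every $h$ time units, holds the action in between, and runs tabular Q-learning on a finite partition of $\R^d$. The partition consists of small bins covering a compact set $K$, together with the \emph{overflow bin} $\R^d\setminus K$.

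For the ergodic criterion, \cite{BKPY} first fixes a small discount rate and then refines the partition. Its appendix also gives a direct algorithm with no discount. It is stated there that the values of the direct algorithm converge to the optimal value, and near optimality of its policies is left open. We show that for $d\ge2$ both properties can fail under the assumptions of that paper.

The reason is as follows. The limit of Q-learning solves a finite model in which a state in the overflow bin is replaced by a fresh sample from the exploration distribution conditioned on that bin. This replacement can increase the Lyapunov function. If some action carries the sample back to the overflow bin, the finite model can stay far from the origin for a very long time, although the diffusion cannot. The learned policy then gives up the savings that really exist in order to get there.

Several lines of work are related to ours. Quantized Q-learning for discounted problems is analyzed in \cite{KSY}, and for diffusions in \cite{BK}. The average cost policy guarantees of \cite{KY} and the average cost bounds of \cite{BKY} use a minorization condition on the whole state space, which a sampled diffusion with bounded coefficients does not satisfy. In \cite{SYL} the weighting measure on the overflow bin is chosen by the designer, whereas in Q-learning it is imposed by the data. For finite discounted problems, Van Roy \cite{VR} showed that the loss from state aggregation depends strongly on the weights when the discount factor is close to one.

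The closest ideas come from the truncation of Markov chains. Redistributing the mass that leaves a truncation set can destroy the convergence of stationary laws \cite{Wolf,GS}, even for a uniformly ergodic chain \cite[Example~1]{IGL}. Convergence holds if the mass is sent to a fixed state \cite{Wolf}, or if the truncation sets are sublevel sets of a Lyapunov function \cite{IGL}. Sennott \cite{Sennott} treats the same issue for countable decision processes. In our setting the redistribution cannot be chosen: it is generated by the model itself, and it reproduces the stationary law of the exploration policy exactly. The example must also defeat every convex region, and it must make the policy fail as well as the value.

Our contributions are the following.
\begin{itemize}
\item We answer the question of \cite{BKPY} in the negative, with a loss close to the largest one possible.
\item For convex regions, we find the exact range of vanishing discount rates for which the algorithm is near optimal over the whole class of models defined below.
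\item We show that the direct algorithm is near optimal on intervals in dimension one, and in every dimension after a model-free change of the quantizer. This change adapts the fixed state augmentation of \cite{Wolf}.
\end{itemize}

\subsection{Problem Setup, Policies, and Finite Models}

The action set $\U$ is a compact convex subset of a Euclidean space, and admissible controls are non-anticipative $\U$-valued processes. Write $\sL_\zeta f=\frac12\Tr(\sigma\sigma^{\mathsf T}\nabla^2f)+b(\cdot,\zeta)\cdot\nabla f$. We assume:
\begin{itemize}
\item[(A1)] $b$ and $\sigma$ are bounded and Lipschitz in all their arguments.
\item[(A2)] $\sigma\sigma^{\mathsf T}$ is uniformly positive definite.
\item[(A3)] The running cost $c:\R^d\times\U\to[0,\infty)$ is bounded and Lipschitz.
\item[(A4)] There are an inf-compact $\cV\in C^2(\R^d)$, a compact set $\sK$ and $C_0,C_1>0$ such that $\sL_\zeta\cV\le C_0\one_{\sK}-C_1\cV$ for all $\zeta\in\U$.
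\end{itemize}
These are the assumptions of \cite{BKPY}, except that nondegeneracy is only required locally there. Our counterexample therefore lies in the class of \cite{BKPY}, while our positive results use the uniform version. After changing the constants and $\sK$, we may take $\cV\ge1$ and $C_1\le1$.

\medskip\noindent\textbf{Ergodic cost criterion.} Set
\[
\sE_x(c,U)=\limsup_{T\to\infty}\frac1T\,\E_x\int_0^Tc(X_t,U_t)\,dt,
\qquad \sE^*=\inf_{x,U}\sE_x(c,U).
\]

\noindent\textbf{Sampled model.} Fix $h\in(0,1]$ and a finite set $\U_h\subset\U$. Let $P_t^\zeta$ be the semigroup under the constant action $\zeta$, with density $p_t^\zeta$, and put $P^\zeta=P_h^\zeta$. A stationary policy $\gamma:\R^d\to\U_h$ gives a kernel $P^\gamma$ and the control $U^\gamma_t=\gamma(X_{kh})$ for $kh\le t<(k+1)h$. We use three standard facts.

First, there is $\Gamma\ge1$, depending only on $d$ and the constants in (A1)--(A2), such that for $0<t\le2$
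\begin{equation}\label{gauss}
p^\zeta_t(x,y)\ge\frac{e^{-\Gamma|x-y|^2/t}}{\Gamma t^{d/2}},\qquad
p^\zeta_t(x,y)+\sqrt t\,|\nabla_xp^\zeta_t(x,y)|\le\frac{\Gamma e^{-|x-y|^2/(\Gamma t)}}{t^{d/2}};
\end{equation}
see \cite{Aronson,Friedman}. Second, (A4) gives, under every admissible control,
\begin{equation}\label{lyap}
\E_x\cV(X_t)\le e^{-C_1t}\cV(x)+\frac{C_0}{C_1}(1-e^{-C_1t}).
\end{equation}
Third, \eqref{gauss}, \eqref{lyap} and Harris' theorem \cite{HM} give $C<\infty$ and $\vartheta<1$, depending on $h$, such that every stationary, possibly randomized, policy has an invariant law $\mu_\gamma$ with
\begin{equation}\label{harris}
\|(P^\gamma)^k(x,\cdot)-\mu_\gamma\|_{TV}\le C\vartheta^k\cV(x),\qquad \mu_\gamma(\cV)\le C_0/C_1 .
\end{equation}
We put $\sE_h(\gamma)=\int c(x,\gamma(x))\,\mu_\gamma(dx)$, and let $\sE_h^*$ be its infimum over deterministic stationary policies.

\medskip\noindent\textbf{Exploration.} The exploratory actions are i.i.d.\ with a law $q_h$ of full support on $\U_h$. We denote the invariant law of the sampled state by $\pi$. By \eqref{gauss}, its density is bounded, and bounded away from zero on compact sets.

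\medskip\noindent\textbf{Designs and finite models.} A \emph{design} consists, for each $n$, of a discount rate $\alpha_n\ge0$, a compact set $K_n$, and a finite partition of $K_n$ into Borel bins of positive volume and diameter at most $\Delta_n$. The overflow bin is $A_n=\R^d\setminus K_n$. We always require
\[
r_n:=\dist(0,A_n)\to\infty,\qquad \Delta_n\to0,\qquad \alpha_n\to0 .
\]
With $B(x)$ the bin containing $x$, the finite model has kernel and cost
\[
\hat P^\zeta(x,\cdot)=\int P^\zeta(y,\cdot)\,\pi(dy\mid B(x)),\qquad
\hat c(x,\zeta)=\int c(y,\zeta)\,\pi(dy\mid B(x)).
\]
We regard it as a controlled chain $Y_k$ on $\R^d$. In each step the state is redrawn within its bin and then follows \eqref{sde} for time $h$.

\subsection{Main Results and the Learning Algorithm}

Algorithm \ref{alg} combines the discounted and the direct algorithm of \cite{BKPY}.

\begin{algorithm}[h]
\caption{Quantized Q-learning with discount rate $\alpha_n\ge0$}\label{alg}
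\begin{algorithmic}[1]
\STATE Put $\beta_n=e^{-\alpha_nh}$. Let $\delta_0=0$ if $\alpha_n>0$, and let $\delta_0>0$ be small if $\alpha_n=0$.
\STATE At time $kh$, apply an exploratory action $\zeta$. Observe $B=B(X_{kh})$ and $B'=B(X_{(k+1)h})$.
\STATE With step size equal to the reciprocal of the number of visits to $(B,\zeta)$, move $Q(B,\zeta)$ towards
\[
h\,c(X_{kh},\zeta)+\beta_n\min_{\zeta'}Q(B',\zeta')-\delta_0\sum_{B''}\min_{\zeta'}Q(B'',\zeta').
\]
\STATE Return a policy $\gamma_n$ that minimizes the limit of $Q$ on each bin.
\end{algorithmic}
\end{algorithm}

For the convergence of the iterates we refer to \cite{BKPY,KSY,KY}. Our results concern the limit, which is described by the optimality equation of the finite model:
\begin{equation}\label{bell}
F_n+h\rho_n=\min_{\zeta\in\U_h}\big[h\hat c(\cdot,\zeta)+\hat P^\zeta F_n\big].
\end{equation}
If $\alpha_n=0$, the constant $\rho_n$ is the optimal average cost per unit time and $F_n$ is a relative value function. If $\alpha_n>0$ and $\hat J_n$ is the optimal discounted cost, then $F_n=\beta_n\hat J_n$ and $\rho_n=(1-\beta_n)\hat J_n/h$. In both cases $F_n$ and $\rho_n\ge0$ are constant on bins. We call $\rho_n$ the \emph{learned value}. The \emph{learned policy} $\gamma_n$ is any minimizer in \eqref{bell} that is constant on bins.

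\begin{theorem}[Failure with too little discounting]\label{thm:neg}
Let $d\ge2$, $\eta\in(0,1/4)$ and $\delta>0$. There are $h_0>0$ and a model satisfying {\rm(A1)--(A4)} with the following properties. The set $\U$ is the closed unit ball of $\R^d$, $\sigma=I$, the drift is smooth and affine in the action, the cost is a function $c(x)\in[0,1]$, and
\[
\eta/2\le\sE^*\le2\eta .
\]
Suppose $h\le h_0$, $\U_h$ contains $\pm e_1,\dots,\pm e_d$, and $q_h$ has mean zero. Then for every design with convex sets $K_n$ and $0\le\alpha_n\le e^{-\delta r_n}$,
\[
\lim_{n\to\infty}\sup_x\rho_n(x)=0,\qquad
\inf_x\sE_x(c,U^{\gamma_n})\ge1-2\eta\quad\text{for all large }n .
\]
\end{theorem}

\begin{theorem}[Near optimality]\label{thm:pos}
Assume {\rm(A1)--(A4)} and one of the following conditions on the design.
\begin{itemize}
\item[(a)] $\log(1/\alpha_n)=o(r_n)$, with the convention $\log(1/0)=\infty$.
\item[(b)] $d=1$ and the sets $K_n$ are intervals.
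\item[(c)] The overflow bin is merged with the bin $B_n^0$ containing the origin, and $\log(1/\vol B_n^0)=o(r_n)$.
\end{itemize}
Then, for every sufficiently small $h$, both $\sE_h(\gamma_n)$ and $\pi(\rho_n)$ converge to $\sE_h^*$. If $\U_h\to\U$ in Hausdorff distance as $h\to0$, then
\begin{equation}\label{near}
\lim_{h\to0}\ \limsup_{n\to\infty}\ \sup_x\sE_x(c,U^{\gamma_n})=\sE^* .
\end{equation}
\end{theorem}

\begin{corollary}[Sharp range of discount rates]\label{cor}
Let $d\ge2$, and consider a design with convex sets $K_n$ and an unmerged overflow bin. Then \eqref{near} holds for all models satisfying {\rm(A1)--(A4)}, all $\U_h\to\U$ and all exploration laws if and only if $\log(1/\alpha_n)=o(r_n)$.
\end{corollary}

Theorem \ref{thm:neg} covers the cubes used in \cite{BKPY}, with uniform exploration on a symmetric action grid containing the $\pm e_i$. It does not affect the vanishing discount argument of that paper, in which the discount rate is fixed first. Theorem \ref{thm:pos} needs no relation between $\Delta_n$ and $\alpha_n$, and (b) and (c) allow $\alpha_n=0$.

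\subsection*{Notation}
The open ball of radius $s$ about $y$ is $\sB_s(y)$, and $\sB_s=\sB_s(0)$. The coordinate vectors are $e_i$, and $\mu(f)=\int f\,d\mu$. We often drop the index $n$ from $A_n,K_n,r_n,\beta_n$. The letter $C$ denotes a finite constant that may change from line to line and never depends on $n$. ``Small $h$'' refers to a threshold that depends only on the model, while ``large $n$'' may depend on all other data.

\section{Planning I: A Stable Diffusion Whose Finite Models Have the Wrong Value}\label{sec:value}

In this section and the next, $d\ge2$, $\sigma=I$, $\U$ is the closed unit ball, $\U_h$ contains the $\pm e_i$, $q_h$ has mean zero, and $K$ is convex. Taking a supporting hyperplane at a boundary point nearest to the origin, we find a unit vector $u=u_n$ with
\begin{equation}\label{half}
\sB_r\subset K,\qquad \{x:x\cdot u>r\}\subset A .
\end{equation}
This is the only use of convexity in the counterexample.

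\subsection{Construction of the Model}

Let $\cC_s$ be the cone of those $x\ne0$ for which $x/|x|$ is at distance less than $s$ from one of the $\pm e_i$. For $j=1,2,3$, choose $\chi_j$ smooth on $\R^d\setminus\{0\}$ and homogeneous of degree zero, with
\[
\one_{\cC_{j/8}}\le\chi_j\le\one_{\cC_{(j+1)/8}} .
\]
Since $d\ge2$, the diagonal vectors $(\pm1,\dots,\pm1)/\sqrt d$ are at distance more than $3/4$ from the $\pm e_i$, so every $\chi_j$ vanishes near them. Put $m=1/(4\sqrt d)$ and
\[
\ell(x)=\big(1-(1-m)\chi_1(x)\big)|x|,\qquad
v(x,\zeta)=\zeta-\frac{\zeta\cdot\nabla\ell(x)}{\ell(x)}\,x .
\]
Then $m|x|\le\ell(x)\le|x|$, with equality on the left in $\cC_{1/8}$ and on the right outside $\cC_{1/4}$. A level set of $\ell$ is thus a sphere with $2d$ long spikes along the axes. Euler's identity $x\cdot\nabla\ell=\ell$ gives $v\cdot\nabla\ell=0$. The field $v$ is smooth and homogeneous of degree zero in $x$, and linear in $\zeta$.

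Choose smooth cutoffs with $\one_{\{|x|\ge5\}}\le\chi\le\one_{\{|x|>4\}}$ and $\one_{\sB_{1/2}}\le\chi_0\le\one_{\sB_1}$. For $\Lambda_1,\Lambda_2,\Lambda_3>0$ and $\varepsilon\in(0,1)$, define
\begin{equation}\label{drift}
b(x,\zeta)=\chi(x)\Big[-\big(1+\Lambda_1\chi_3(x)\big)\frac{x}{|x|}+\Lambda_2v(x,\zeta)\Big]-\Lambda_3\,\zeta_1\,\chi_0(x/\varepsilon)\,x .
\end{equation}
Far from the origin, the state is pulled inwards, most strongly near the axes, and the control moves it along the level sets of $\ell$. Near the origin, the action $e_1$ can hold it in a small well. The drift vanishes on $\{\varepsilon\le|x|\le4\}$. It is affine in $\zeta$ and bounded together with all its derivatives.

Let $\cV=e^{\kappa\chi\ell}$, so that $\cV=1$ on $\sB_4$. For $|x|\ge5$,
\[
\sL_\zeta\cV/\cV\le-\kappa m+\tfrac12\kappa^2|\nabla\ell|^2+\tfrac12\kappa\Tr\nabla^2\ell .
\]
The gradient of $\ell$ is bounded and the last term is $O(1/|x|)$. Hence (A4) holds for a small $\kappa=\kappa(d)>0$, with constants that do not depend on $\varepsilon$ or $\Lambda_3$. Choose $R\ge6$ such that
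\begin{equation}\label{R}
\cV\ge\frac{2(C_0+1)}{\eta C_1}\quad\text{outside }\sB_{R-2}.
\end{equation}
Let $c:\R^d\to[0,1]$ be Lipschitz, with
\[
c=\eta\ \text{ on }\sB_{\varepsilon/2},\qquad c\ge\eta\ \text{ on }\sB_\varepsilon,\qquad
c=1\ \text{ on }\sB_{R-1}\setminus\sB_\varepsilon,\qquad c=0\ \text{ outside }\sB_R .
\]

The parameters are fixed in the following order. Lemma \ref{lem:enter} gives a number $a$, Lemma \ref{lem:cone} fixes $\Lambda_1$, and Lemma \ref{lem:return} fixes $\Lambda_2$. These depend only on $d$, and hence so do $C_0$ and $C_1$. Then \eqref{R} fixes $R$, Proposition \ref{prop:bad} fixes $\varepsilon$, and Lemma \ref{lem:opt} fixes $\Lambda_3$. The threshold for $h$ comes last.

\begin{lemma}\label{lem:opt}
Under every admissible control, the long run expected fraction of time spent outside $\sB_{R-2}$ is at most $\eta$. If $\Lambda_3$ is large enough, then $\eta/2\le\sE^*\le2\eta$.
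\end{lemma}

\begin{proof}
The first claim follows from \eqref{lyap}, \eqref{R} and Markov's inequality. It gives $\sE^*\ge\eta(1-\eta)\ge\eta/2$.

For the upper bound, write $\sL_{e_1}=\sL'-\Lambda_3\chi_0(x/\varepsilon)\,x\cdot\nabla$, where $\sL'$ does not involve $\Lambda_3$. Let $f(x)=-(R-|x|)_+^k$ for $|x|\ge\varepsilon/2$. For large $k$ the second radial derivative dominates, so $\sL'f<0$ on $\{\varepsilon/2\le|x|<R\}$. Extend $f$ to a radial $C^2$ function with $x\cdot\nabla f>0$ for $0<|x|\le\varepsilon/2$ and $f=f(0)+|x|^4$ near the origin.

By \eqref{R}, $\sL_{e_1}\cV\le-1$ outside $\sB_{R-2}$. Since $x\cdot\nabla f\ge0$, we can fix $M$, independently of $\Lambda_3$, so that $\sL_{e_1}(\cV+Mf)\le-1$ for $|x|\ge\varepsilon/2$. On $\sB_{\varepsilon/2}$,
\[
\sL_{e_1}(\cV+Mf)=M\big(\tfrac12\Tr\nabla^2f-\Lambda_3\,x\cdot\nabla f\big),
\]
which is at most $\eta$ for large $\Lambda_3$ because $\nabla^2f(0)=0$. Thus $\sL_{e_1}(\cV+Mf)\le\eta-\one_{\{|x|\ge\varepsilon/2\}}$. As $\cV+Mf$ is bounded below, It\^o's formula shows that under the constant action $e_1$ the fraction of time outside $\sB_{\varepsilon/2}$ is at most $\eta$. This action costs at most $2\eta$.
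\end{proof}

\subsection{Reaching the Overflow Bin}

Up to its first visit to $A$, the chain $Y_k$ can be written as $Z_{kh}$, where
\begin{equation}\label{Z}
Z_t=Z_0+\int_0^tb(Z_s,U_s)\,ds+W_t+J_t .
\end{equation}
Here $J$ records the redrawing within bins, so it jumps by at most $\Delta_n$ just after each sampling time. After the visit we continue $Z$ without jumps. If $Y_0\in A$, the same description holds up to the first return to $A$, with $Z_0$ distributed as $\pi(\cdot\mid A)$. The true diffusion is the case $J=0$.

\begin{lemma}\label{lem:enter}
There is $a=a(d)>0$ such that the following holds for all values of the parameters, small $h$ and large $n$. We have $\pi(A)\ge e^{-ar}$. Moreover, in the finite model under exploration, the expected cost accrued before the first visit to $A$ is at most $e^{ar}$, from every initial state.
\end{lemma}

\begin{proof}
Choose a diagonal unit vector $\theta$ with $\theta\cdot u\ge1/\sqrt d$. By homogeneity, there is $j_0$, independent of $n$, such that
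\[
|b(x,\zeta)+\theta-\Lambda_2v(\theta,\zeta)|\le1/16\qquad\text{for }x\in\sB_3(j\theta),\ j\ge j_0 .
\]
Let $k=\lceil1/h\rceil$, so that $kh\in[1,2]$, and take $n$ so large that $k\Delta_n\le1/8$. Suppose $Z_0\in\sB_1(j\theta)$ with $j\ge j_0$, and put $w=((j+1)\theta-Z_0)/(kh)$. Consider the independent events
\[
\sup_{t\le kh}|W_t-t(\theta+w)|\le\tfrac18,\qquad
\sup_{t\le kh}\Big|\Lambda_2\int_0^tv(\theta,U_s)\,ds\Big|\le\tfrac18 .
\]
Since $|\theta+w|\le3$, the Cameron--Martin formula bounds the probability of the first from below by a number $2p_0>0$ that depends only on $d$. The integral in the second interpolates a centered random walk with total variance $O(h)$. By Kolmogorov's inequality, that event has probability at least $1/2$ for small $h$.

On both events, \eqref{Z} gives $|Z_t-Z_0-tw|\le1/2$ for $t\le kh$; in particular $Z$ cannot leave $\sB_3(j\theta)$. Hence $Z_{kh}\in\sB_1((j+1)\theta)$ with probability at least $p_0$.

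For $j_1=\lceil\sqrt d\,(r+1)\rceil$, the ball $\sB_1(j_1\theta)$ lies in $A$ by \eqref{half}. By \eqref{gauss}, one step from any point of $\sB_{R+1}$ lands in $\sB_1(j_0\theta)$ with probability at least $1/C$. So from such a point, $Z$ is in $A$ after $1+k(j_1-j_0)\le Cr$ steps with probability at least $p_0^{j_1}/C$.

For the true chain started from $\pi$, this gives $\pi(A)\ge p_0^{j_1}/C$. For the finite model, repeated trials show that the expected number of visits to $\sB_{R+1}$ before $A$ is at most $Crp_0^{-j_1}$. Finally, $\hat c\le1$ and $\hat c=0$ outside $\sB_{R+1}$. Both claims follow with $a=1+\sqrt d\log(1/p_0)$.
\end{proof}

\subsection{Returning to the Overflow Bin}

We first show that a state drawn from $\pi(\cdot\mid A)$ is very unlikely to be near an axis.

\begin{lemma}\label{lem:cone}
There is $\Lambda_1=\Lambda_1(d)$ such that, for all values of the other parameters, small $h$ and large $n$, we have $\pi(\cC_{1/4}\mid A)\le Ce^{-3ar}$.
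\end{lemma}

\begin{proof}
Let $G=\kappa\ell+4a|x|\chi_2$ and $\Phi=e^{\chi G}$. Outside the closure of $\cC_{3/8}$ we have $\Phi=\cV$. On that closure, for $|x|\ge5$, we have $\chi_3=1$, and Euler's identity gives
\[
\sL_0\Phi/\Phi\le-\Lambda_1\kappa m+\tfrac12|\nabla G|^2+\tfrac12\Tr\nabla^2G .
\]
Fix $\Lambda_1$ so that the right side is at most $-1$. Then $\sL_0\Phi\le C-C_1\Phi$ on $\R^d$.

All derivatives of $\chi G$ of positive order are bounded, so $|\sL_\zeta\Phi|+|\sL_\zeta\sL_\zeta\Phi|\le C\Phi$. Applying Dynkin's formula twice gives $P^\zeta\Phi\le\Phi+h\sL_\zeta\Phi+Ch^2\Phi$, with $C$ independent of $h$ and $\zeta$. As $b$ is affine in $\zeta$ and $q_h$ is centered, for small $h$
\[
\sum_\zeta q_h(\zeta)P^\zeta\Phi\le(1-C_1h/2)\Phi+Ch .
\]
Iterating this inequality and using \eqref{harris} for the bounded truncations of $\Phi$, we get $\pi(\Phi)<\infty$. Since $\Phi\ge e^{4ar}$ on $A\cap\cC_{1/4}$, the claim follows from Markov's inequality and Lemma \ref{lem:enter}.
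\end{proof}

Choose $\zeta^*\in\{\pm e_i\}$ with $\zeta^*\cdot u\ge1/\sqrt d$. This action drives the state towards the tip of a spike, and that tip lies in $A$.

\begin{lemma}\label{lem:return}
There is $\Lambda_2=\Lambda_2(d)$ such that the following holds for small $h$ and large $n$. Started in $A$ under the constant action $\zeta^*$, the finite model visits $\sB_{R+1}$ before returning to $A$ with probability at most $e^{-2ar}$.
\end{lemma}

\begin{proof}
Consider $\dot\xi=v(\xi,\zeta^*)$ with $|\xi_0|=1$ and $\xi_0\notin\cC_{1/4}$. Then $\ell(\xi_t)=1$, so $1\le|\xi_t|\le1/m$. The quantity $y_t=\zeta^*\cdot\xi_t/|\xi_t|$ satisfies
\[
\dot y_t=(1-y_t^2)/|\xi_t|\ge m(1-y_t^2),\qquad y_0\ge-31/32 .
\]
Hence $\xi_t\to\zeta^*/m$, uniformly in $\xi_0$. As $\zeta^*\cdot u/m\ge4$, there is $T_0=T_0(d)>0$ with $\xi_t\cdot u\ge3$ for $t\ge T_0$.

Condition on $Z_0\in A\setminus\cC_{1/4}$. Put $s=|Z_0|\ge r$, $\xi_0=Z_0/s$ and $\tilde Z_t=Z_{st/\Lambda_2}/s$. Take $n$ so large that $\Delta_n\le h$ and $r>2(R+1)$. As long as $|\tilde Z|\ge1/2$,
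\[
\tilde Z_t=\xi_0+\int_0^tv(\tilde Z_{t'},\zeta^*)\,dt'+D_t,\qquad
|D_t|\le\frac{(2+\Lambda_1)t}{\Lambda_2}+\frac1s+\frac{|W_{st/\Lambda_2}|}{s}.
\]
The field $v$ is Lipschitz on $\{|x|\ge1/2\}$. By Gronwall's inequality there is $\delta_1=\delta_1(d)>0$ such that $|D|\le\delta_1$ on $[0,T_0+1]$ forces $|\tilde Z-\xi|\le1/4$ there.

The Brownian term exceeds $\delta_1/2$ on this interval with probability at most
\[
2d\exp\Big(-\frac{\delta_1^2\Lambda_2s}{8d(T_0+1)}\Big).
\]
Fix $\Lambda_2$ so that this is at most $2de^{-4as}$ and $(2+\Lambda_1)(T_0+1)/\Lambda_2\le\delta_1/4$. For large $n$ we also have $1/s\le\delta_1/4$, and the interval $[T_0s/\Lambda_2,(T_0+1)s/\Lambda_2]$ contains a sampling time.

Outside an event of probability $2de^{-4ar}$, we therefore have $|Z|\ge r/2$ up to that sampling time, and $Z\cdot u\ge2s>r$ at that time. By \eqref{half}, the chain has then returned to $A$ without visiting $\sB_{R+1}$. Adding the probability in Lemma \ref{lem:cone} gives the bound $Ce^{-3ar}\le e^{-2ar}$.
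\end{proof}

\begin{proposition}\label{prop:value}
For small $h$ and large $n$, $\ \sup_x\rho_n(x)\le\alpha_ne^{ar}+e^{-ar}/h$.
\end{proposition}

\begin{proof}
Use the following policy in the finite model. Explore until $A$ is reached. After each visit to $A$, play $\zeta^*$ until the chain is in $A$ or in $\sB_{R+1}$. In the second case, explore until $A$ is reached again.

By Lemmas \ref{lem:enter} and \ref{lem:return}, the expected cost between consecutive visits to $A$ is at most $e^{-2ar}e^{ar}$. At most $k$ such cycles begin in the first $k$ steps, so these steps cost at most $e^{ar}+ke^{-ar}$ in expectation. This proves the claim when $\alpha_n=0$. Otherwise, summation by parts gives $\hat J_n\le e^{ar}+e^{-ar}/(1-\beta)$, and we use $1-\beta\le\alpha_nh$.
\end{proof}

\section{Planning II: Performance of the Finite Model Policies in the Diffusion}\label{sec:policy}

A wrong value does not by itself make a policy bad. We show that the functions $F_n$ accumulate at solutions of
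\begin{equation}\label{spur}
F=hc+\min_{\zeta\in\U_h}P^\zeta F\qquad\text{on }\R^d ,
\end{equation}
and that policies which are almost greedy for such a solution do not stay in the well. Equation \eqref{spur} is the average cost optimality equation of the sampled diffusion, with $0$ in place of the optimal cost. That ergodic Bellman equations on $\R^d$ can have solutions for non-optimal constants is well known; see \cite{Ichihara}.

\subsection{Convergence to a Spurious Solution of the Optimality Equation}

\begin{lemma}\label{lem:limit}
Let $h$ be small and $\alpha_ne^{ar_n}\to0$. Every subsequence has a further subsequence with the following property. There is a continuous solution $F$ of \eqref{spur}, with $F\le\cV$ and $|F(x)|\le e^{C(1+|x|)}$, such that $hc+P^{\gamma_n}F-F\to0$ uniformly on compact sets.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:value}, $\rho_n\to0$ uniformly. Since $\log\cV$ is Lipschitz and $e^{-C_1h}<1-C_1h/2$, \eqref{lyap} gives, for large $n$,
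\begin{equation}\label{hatV}
\hat P^\zeta\cV\le\cV+h(C_0-C_1\cV/2)\qquad\text{on }K .
\end{equation}

\emph{Step 1: crude bounds.} Adding a constant to $F_n$ preserves \eqref{bell}, so we may take $F_n=0$ on $A$. We claim that
\begin{equation}\label{crude}
-\cV\le F_n\le e^{ar}.
\end{equation}
For the upper bound, apply $F_n\le h\hat c+\hat P^\zeta F_n$ along exploration until $A$ is reached, and use Lemma \ref{lem:enter}.

For the lower bound, let $\lambda=\eta/(C_0+1)$. We have $\hat c\ge\eta$ on $\sB_{R-2}$ and $\rho_n\le\lambda$ for large $n$. So \eqref{R} and \eqref{hatV} give, on $K$,
\[
\lambda(\hat P^{\gamma_n}\cV-\cV)\le h(\hat c-\lambda)\le h(\hat c-\rho_n)=F_n-\hat P^{\gamma_n}F_n .
\]
Thus $(F_n+\lambda\cV)(Y_k)$ is a supermartingale under $\gamma_n$ until $A$ is reached, and it is bounded below. The bin $A$ is reached almost surely, because all transition probabilities between bins are positive. Hence $F_n+\lambda\cV\ge0$, which proves \eqref{crude}.

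\emph{Step 2: bounds independent of $n$.} Let $g_n=\cV-F_n-\inf(\cV-F_n)$. By \eqref{crude} and $\cV(0)=1$, the infimum lies in $[-e^{ar},2]$. So $0\le g_n\le2\cV+e^{ar}$, and $g_n\ge\cV-2>1$ on $A$. By \eqref{bell} and \eqref{hatV},
\begin{equation}\label{hatg}
0\le\hat P^\zeta g_n\le g_n+h(C_0+1-C_1\cV/2)\qquad\text{on }K .
\end{equation}
Choose $x_n$ with $g_n(x_n)\le h$. Then $x_n\in K$, and \eqref{hatg} bounds $\cV(x_n)$. Hence $(x_n)$ is bounded.

Fix an action $\zeta$, and let $\tilde P(x,\cdot)=\one_K(x)\hat P^\zeta(x,\cdot)$. Iterating \eqref{hatg} gives $\tilde P^kg_n(x_n)\le Ck$. Let $|y|\le r-1$ and $k=\lceil|y|\rceil+1$. Consider paths through $k$ unit balls whose centers are equally spaced from $0$ to $y$. These balls lie in $K$, so \eqref{gauss} shows that $\tilde P^k(x_n,\cdot)$ has density at least $C^{-k}$ on $\sB_1(y)$. Therefore
\begin{equation}\label{L1}
\int_{\sB_1(y)}g_n(z)\,dz\le e^{C(1+|y|)} .
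\end{equation}
For $|y|>r-1$, the same bound follows from $g_n\le2\cV+e^{ar}$.

\emph{Step 3: passage to the limit.} Change the additive constant so that $F_n=\cV-g_n$. By \eqref{gauss} and \eqref{L1},
\[
|P^\zeta F_n(x)|+|\nabla P^\zeta F_n(x)|\le e^{C(1+|x|)} .
\]
So $\hat P^\zeta F_n-P^\zeta F_n\to0$ locally uniformly. By \eqref{bell}, the functions $F_n-hc-\min_\zeta P^\zeta F_n$ and $F_n-hc-P^{\gamma_n}F_n$ also tend to zero locally uniformly.

The Arzel\`a--Ascoli theorem, applied to the $P^\zeta F_n$, now gives a subsequence along which $F_n$ converges locally uniformly to a continuous $F\le\cV$ with the stated growth. The bounds \eqref{gauss} and \eqref{L1} control the tails of the integrals uniformly in $n$, so $P^\zeta F_n\to P^\zeta F$ locally uniformly. Both conclusions follow.
\end{proof}

\subsection{Policies That Are Greedy for a Spurious Solution}

We use the parabolic Harnack inequality in the following form \cite{Moser}. Let $D$ be open and connected, let $D_0\subset D$ be compact, and let $I_1,I_2$ be compact intervals with $\max I_1<\min I_2$. Every nonnegative solution of the heat equation on $\R\times D$ has supremum over $I_1\times D_0$ at most a constant times its infimum over $I_2\times D_0$. The constant depends only on these sets.

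\begin{proposition}\label{prop:bad}
There is $\varepsilon=\varepsilon(d,\eta)$ such that the following holds for all $\Lambda_3$ and all $h\le1$. Let $F\le\cV$ be a continuous solution of \eqref{spur} with at most exponential growth. Let $\gamma$ be a stationary policy with
\begin{equation}\label{greedy}
hc+P^\gamma F\le F+\eta h/2\qquad\text{on }\sB_3 .
\end{equation}
Then $\sE_x(c,U^\gamma)\ge1-2\eta$ for every $x$.
\end{proposition}

\begin{proof}
In this proof $C$ depends only on $d$. Write $t^+$ for the first sampling time that is at least $t$, and $\tau$ for the exit time from $\sB_3$. Add a constant to $F$ so that $g=\cV-F$ has infimum zero.

\emph{Step 1: a point where $g$ is bounded.} By \eqref{lyap} and \eqref{spur},
\begin{equation}\label{g}
0\le P^\zeta g\le g+h(C_0+1-C_1\cV/2)\qquad\text{on }\R^d .
\end{equation}
A point $x_0$ with $g(x_0)\le h$ therefore has $|x_0|\le C$. For $kh\in[1,2]$, iteration gives $P^{e_2}_{kh}g(x_0)\le C$. The drift $b(\cdot,e_2)$ does not involve $\varepsilon$ or $\Lambda_3$, so \eqref{gauss} holds for this action with a constant depending only on $d$. Hence there is $x_*$ with $2\le|x_*|\le5/2$ and $g(x_*)\le C$.

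\emph{Step 2: removing the dependence on the current action.} We show that
\begin{equation}\label{action}
P_t^\zeta g(x)\le C+P_t^{e_2}g(x)\qquad\text{for }|x|=3,\ 0\le t\le1,\ \zeta\in\U_h .
\end{equation}
Let $S$ be the exit time from $D=\{1<|x|<4\}$, in which $X$ is a Brownian motion under every action. Then
\[
P_t^\zeta g(x)=\E_x[g(X_t);S>t]+H_\zeta(t,x),\qquad
H_\zeta(t,x)=\E_x\big[P^\zeta_{t-S}g(X_S);S\le t\big].
\]
The first term does not depend on $\zeta$, and it is at most $P_t^{e_2}g(x)$. Extended by zero to $t\le0$, the function $H_\zeta$ is a nonnegative solution of the heat equation on $\R\times D$. Take $kh\in[2,3]$. Harnack's inequality and \eqref{g} give
\[
H_\zeta(t,x)\le CH_\zeta(kh,x_*)\le CP^\zeta_{kh}g(x_*)\le C,
\]
which proves \eqref{action}.

\emph{Step 3: the value of $g$ on leaving $\sB_3$.} For $|x|=3$, put $\Psi(t,x)=P^{e_2}_{t^+-t}g(x)$. This function is bounded and $h$-periodic in $t$. Let $S'$ be the exit time from $D'=\{1<|x|<3\}$, and set
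\[
H(t,x)=\E_x\big[\Psi(t+S',X_{S'});\,|X_{S'}|=3\big].
\]
Then $H$ is a nonnegative $h$-periodic solution of the backward heat equation on $\R\times D'$. By periodicity, any $t$ can be moved into $[1,2]$. For $|x|=2$, Harnack's inequality, the strong Markov property and optional stopping in \eqref{g} then give
\[
H(t,x)\le CH(0,x_*)\le C\,\E^{e_2}_{x_*}g(X_{(S')^+})\le C\big(g(x_*)+\E_{x_*}S'+1\big)\le C .
\]

Now run $\gamma$ from a point with $|x|\le2$. A trial begins when $|X|=2$ and ends when $X$ leaves $D'$. It succeeds if it ends on the outer sphere, which has a probability $p=p(d)>0$ regardless of the actions. The first success occurs at time $\tau$, and the expected number of trials is $1/p$. Summing over the trials gives $\E_x^\gamma\Psi(\tau,X_\tau)\le C/p$. The action does not change between $\tau$ and $\tau^+$, so \eqref{action} yields
\begin{equation}\label{exitg}
\E_x^\gamma g(X_{\tau^+})\le C\qquad\text{for }|x|\le2 .
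\end{equation}

\emph{Step 4: the policy leaves the well quickly.} Since $c\ge\eta$ on $\sB_3$, \eqref{greedy} gives $P^\gamma F\le F-\eta h/2$ there. For $|x|\le2$ we have $F(x)\le1$, and $-F\le g$ everywhere. By optional stopping,
\[
\frac\eta2\,\E_x^\gamma[\tau^+\wedge kh]\le1+\E_x^\gamma g(X_{\tau^+\wedge kh}).
\]
The function $g$ is bounded on $\sB_3$ and $\tau<\infty$ almost surely. Letting $k\to\infty$ and using \eqref{exitg}, we obtain
\begin{equation}\label{exit}
\E_x^\gamma\tau\le C/\eta\qquad\text{for }|x|\le2 .
\end{equation}

\emph{Step 5: the well is rarely entered.} Divide time into descents and ascents. A descent begins when $|X|\ge2$ and ends when $|X|=\varepsilon$. The remaining intervals are ascents, and they contain all the time spent in $\sB_\varepsilon$. Let $N_T$ be the number of descents completed by time $T$.

Choose a smooth nondecreasing radial function $\phi$ on $\R^d\setminus\{0\}$, equal to $\log|x|$ for $|x|\le2$ and constant for $|x|\ge4$. The drift vanishes on $\{\varepsilon\le|x|\le4\}$, and $\log|x|$ is subharmonic because $d\ge2$. So $\sL_\zeta\phi\ge-C$ on $\{|x|\ge\varepsilon\}$. Each completed descent lowers $\phi$ by at least $\log(2/\varepsilon)$, and an unfinished one raises it by at most $C$. It\^o's formula, summed over the descents, gives
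\[
\log(2/\varepsilon)\,\E N_T\le C(T+1).
\]
At most $N_T+1$ ascents begin by time $T$. By \eqref{exit}, applied at the next sampling time, each has conditional expected length at most $h+C/\eta$. The long run expected fraction of time in $\sB_\varepsilon$ is thus at most $C/(\eta\log(2/\varepsilon))$.

Fix $\varepsilon$ so that this is at most $\eta$. The fraction of time outside $\sB_{R-1}$ is also at most $\eta$, by the first part of Lemma \ref{lem:opt}. At all other times $c=1$.
\end{proof}

\section{Learning: The Range of Discount Rates for Near Optimality}

\subsection{Failure for Exponentially Small Discount Rates}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
Take the model of Section \ref{sec:value}. Lemma \ref{lem:opt} gives the bounds on $\sE^*$. Suppose first that $\alpha_ne^{ar_n}\to0$. Then $\sup\rho_n\to0$ by Proposition \ref{prop:value}. If $\inf_x\sE_x(c,U^{\gamma_n})<1-2\eta$ held along a subsequence, Lemma \ref{lem:limit} would give \eqref{greedy} along a further subsequence. This contradicts Proposition \ref{prop:bad}.

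To obtain the exponent $\delta$, let $s=2a/\delta$ and replace $X_t$ by $sX_{t/s^2}$. The new model has identity noise, drift $b(x/s,\zeta)/s$ and cost $c(x/s)$. It satisfies (A1)--(A4) and has the same ergodic costs. Its finite model with parameters $(h,r_n,\alpha_n)$ has the same learned values and policies as a finite model of the original one with parameters $(h/s^2,r_n/s,s^2\alpha_n)$. If $\alpha_n\le e^{-\delta r_n}$, then $s^2\alpha_ne^{ar_n/s}\to0$, and the first paragraph applies.
\end{proof}

\subsection{Convergence to Near Optimal Policies}

We return to a general model satisfying (A1)--(A4), and fix $h\le\Gamma^{-2}$. As for truncated Markov chains \cite{Seneta,IGL}, the main point is tightness. We first replace $\cV$ by a Lyapunov function that varies little within a small bin.

\begin{lemma}\label{lem:W}
Let $\cW=\max_{\zeta\in\U_h}P^\zeta\cV$. Then
\[
C^{-1}e^{|x|/C}\le\cW(x)\le Ce^{C|x|},\qquad \pi(\cW)<\infty,\qquad P^\zeta\cW\le e^{-C_1h}\cW+C_0h .
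\]
There is $\omega\in(e^{-C_1h},1)$ such that, for large $n$,
\begin{equation}\label{hatW}
\hat P^\zeta\cW\le\omega\cW+C\qquad\text{on every bin of diameter at most }\Delta_n .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{lyap}, $\cW\le e^{-C_1h}\cV+C_0h$. This gives $\pi(\cW)<\infty$, and applying $P^\zeta$ gives the drift inequality. Since $h\le\Gamma^{-2}$, \eqref{gauss} yields $|\nabla_xp_h^\zeta|\le Cp_1^\zeta$. Hence
\[
|\nabla P^\zeta\cV|\le CP^\zeta P^\zeta_{1-h}\cV\le C(1+C_0)P^\zeta\cV .
\]
So $\log\cW$ is Lipschitz, which proves the upper bound and \eqref{hatW}.

The process $e^{C_1t}\cV(X_t)$ is a supermartingale until $X$ reaches $\sK$. The coefficients are bounded, so for large $|x|$ this takes time at least $|x|/C$ with probability at least $1/2$. As $\cV\ge1$, we get $\cV(x)\ge C^{-1}e^{|x|/C}$. By \eqref{gauss}, the same holds for $\cW$.
\end{proof}

For a policy $\gamma$ that is constant on bins, let $\nu=\nu_{n,\gamma}$ be the probability measure that solves
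\begin{equation}\label{nu}
\nu=(1-\beta)\pi+\beta\,\nu\hat P^\gamma .
\end{equation}
It is the normalized discounted occupation measure from $\pi$ if $\beta<1$, and the invariant law if $\beta=1$. The policy $\gamma_n$ minimizes $\int\hat c(x,\gamma(x))\,\nu_{n,\gamma}(dx)$, and the minimum is $\pi(\rho_n)$. The function $\hat P^\gamma\cW$ takes finitely many finite values, so $\nu(\cW)<\infty$. For $0\le f\le C\cW$, \eqref{nu} gives
\begin{equation}\label{nuf}
\nu(f)\le\pi(f)+\nu(\hat P^\gamma f).
\end{equation}

\begin{lemma}\label{lem:tight}
Under each of {\rm(a)}, {\rm(b)} and {\rm(c)}, $\ \lim_{M\to\infty}\limsup_n\sup_\gamma\nu_{n,\gamma}(\R^d\setminus\sB_M)=0$.
\end{lemma}

\begin{proof}
Let $w=\inf_A\cW\ge C^{-1}e^{r/C}$. All bounds below are uniform in $\gamma$.

\emph{Case {\rm(a)}.} Put $\psi=\min(1,\cW/w)$. If $\psi(x)<1$, then $x\in K$. So \eqref{hatW} gives, on all of $\R^d$,
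\[
\hat P^\gamma\psi\le\psi-(1-\omega)\psi\one_{\{\psi<1\}}+C/w .
\]
Using \eqref{nu} and $\pi(\psi)\le C/w$, we get
\[
(1-\beta)\,\nu(\psi)+\beta(1-\omega)\,\nu(\psi\one_{\{\psi<1\}})\le C/w .
\]
Thus $\nu(\cW\one_{\{\cW<w\}})\le C$ and $\nu(\cW\ge w)\le C/((1-\beta)w)$. The last bound tends to zero by (a).

\emph{Case {\rm(b)}.} Let $w_+$ and $w_-$ be the infima of $\cW$ over the right and left components of $A$. Put $\psi=\min(1,\cW/w_+)$ on $[0,\infty)$ and $\psi=\min(1,\cW/w_-)$ on $(-\infty,0)$. For $x\in K$ with $x\ge0$, \eqref{gauss} and the growth bound on $\cW$ give $\hat P^\gamma(\cW\one_{(-\infty,0)})(x)\le C$, and the symmetric bound holds for $x<0$. Together with \eqref{hatW}, this yields
\begin{equation}\label{psiK}
\hat P^\gamma\psi\le\psi+C/w\qquad\text{on }K .
\end{equation}
On $A$ we have $\psi=1$, and we claim that
\begin{equation}\label{psiA}
\hat P^\gamma\psi\le1-e^{-C\sqrt r}\qquad\text{on }A .
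\end{equation}

Let $y'>y$ lie to the right of $\sK$. The passage time from $y'$ to $y$ has mean at least $(y'-y)/\|b\|_\infty$. The supermartingale in Lemma \ref{lem:W} and Jensen's inequality give $\cV(y')\ge e^{(y'-y)/C}\cV(y)$. In particular $\cV$ increases there, so $C^{-1}\cV\le\cW\le C\cV$ there by \eqref{gauss}. The same argument applies on the left. Hence there is $L$, independent of $n$, such that $\psi\le1/2$ at the points of $K$ whose distance from $A$ lies in $[L,L+1]$.

Next, chaining the lower bound in \eqref{gauss} along unit intervals gives $\pi(A)\ge e^{-Cr}$. For large $n$ we have $P^\zeta\cW\le\omega\cW$ on $A$. So the stationary exploration chain stays in $A$ at the steps $0,\dots,k$ with probability at most $C\omega^k$, and
\[
\pi(A)\le C\omega^k+k\,\Prob_\pi(X_0\in A,\ X_h\in K).
\]
Taking $k$ to be a large multiple of $r$ gives $\Prob_\pi(X_h\in K\mid X_0\in A)\ge1/(Cr)$. From a point at distance more than $r^{1/4}$ from $K$, one step reaches $K$ with probability at most $Ce^{-\sqrt r/C}$. Therefore $\pi(\cdot\mid A)$ gives mass at least $1/(Cr)$ to the points within distance $r^{1/4}$ of $K$. From these points, every action leads to $\{\psi\le1/2\}$ with probability at least $e^{-C\sqrt r}$. This proves \eqref{psiA}.

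Now \eqref{nuf}--\eqref{psiA} give $\nu(A)\le Ce^{C\sqrt r}/w\le e^{-r/C}$. On $A$ we have $\hat P^\gamma\cW\le C/\pi(A)\le e^{Cr}$. For $s\in(0,1)$, Jensen's inequality, \eqref{hatW} and \eqref{nuf} then give
\[
\nu(\cW^s)\le C+\omega^s\nu(\cW^s)+e^{Csr}\nu(A).
\]
For a small fixed $s$ the last term tends to zero, so $\nu(\cW^s)\le C$.

\emph{Case {\rm(c)}.} The density of $\pi$ is bounded below near the origin. Hence
\[
\pi\big(\cW^{1/2}\mid A\cup B_n^0\big)\le C+\frac{w^{-1/2}\pi(\cW)}{\pi(B_n^0)}\le C+\frac{Ce^{-r/C}}{\vol B_n^0}\le C .
\]
So $\hat P^\gamma\cW^{1/2}\le\omega^{1/2}\cW^{1/2}+C$ holds on the merged bin, and by \eqref{hatW} on all other bins. Then \eqref{nuf} gives $\nu(\cW^{1/2})\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
By \eqref{gauss}, $\|\hat P^\zeta(x,\cdot)-P^\zeta(x,\cdot)\|_{TV}\le C\Delta_n$ on the small bins. The $\nu$-mass of the remaining bin tends to zero by Lemma \ref{lem:tight}; in case (c) we also use that the density of $\nu$ is uniformly bounded. Since $\beta_n\to1$, \eqref{nu} gives $\|\nu-\nu P^\gamma\|_{TV}\to0$, uniformly in $\gamma$. For every $k$, \eqref{harris} gives
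\[
\|\nu-\mu_\gamma\|_{TV}\le k\|\nu-\nu P^\gamma\|_{TV}+\nu\big(\min(2,C\vartheta^k\cV)\big).
\]
Let $n\to\infty$ and then $k\to\infty$. By Lemma \ref{lem:tight} and (A3),
\begin{equation}\label{unif}
\sup_\gamma\Big|\int\hat c(x,\gamma(x))\,\nu_{n,\gamma}(dx)-\sE_h(\gamma)\Big|\longrightarrow0 ,
\end{equation}
where $\gamma$ ranges over the policies that are constant on bins.

Let $\gamma$ be any deterministic stationary policy. Any ball can be covered, up to arbitrarily small volume, by finitely many disjoint compact sets on which $\gamma$ is constant. For large $n$, no small bin meets two of them. So there are policies $\gamma^{(n)}$, constant on bins, that converge to $\gamma$ in Lebesgue measure on compact sets. Started from $\pi$, the chain under $\gamma$ has a density at each step. Hence the two policies choose the same first $k$ actions with probability tending to one, and \eqref{harris} gives $\sE_h(\gamma^{(n)})\to\sE_h(\gamma)$.

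By \eqref{unif} and the optimality of $\gamma_n$ in the finite model, both $\pi(\rho_n)$ and $\sE_h(\gamma_n)$ converge to $\sE_h^*$. Lemma \ref{lem:time} in the appendix gives \eqref{near}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Sufficiency is Theorem \ref{thm:pos}(a). If the condition fails, then $\alpha_n\le e^{-\delta r_n}$ along a subsequence, for some $\delta>0$. Apply Theorem \ref{thm:neg} to this subsequence with $\eta=1/8$, using uniform exploration on symmetric sets $\U_h\to\U$ that contain the $\pm e_i$. For every small $h$, the limit superior in \eqref{near} is at least $3/4$, while $\sE^*\le1/4$.
\end{proof}

\section{Conclusion}

In dimension two and higher, discounting protects quantized Q-learning from an error made in the overflow bin, and neither stability of the diffusion nor a finer partition removes this error. For convex regions, a guarantee for all models satisfying (A1)--(A4) holds exactly when the vanishing discount rate is not exponentially small in the distance to the overflow bin. Merging that bin with a central bin of subexponentially small volume removes the restriction. These results describe the limit of the algorithm under i.i.d.\ exploration. We have not studied finite sample behavior or adaptive exploration.

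\appendix
\section{Appendix: Discretization of Time and Actions}

The following is a variant, for finite action sets, of results in \cite{PY}. We include a proof for completeness.

\begin{lemma}\label{lem:time}
Assume {\rm(A1)--(A4)}. Then $|\sE_x(c,U^\gamma)-\sE_h(\gamma)|\le C\sqrt h$, with $C$ independent of $x$, $\gamma$ and $h$. If $\U_h\to\U$ in Hausdorff distance, then $\sE_h^*\to\sE^*$.
\end{lemma}

\begin{proof}
The first claim follows from (A3) and the bound $\E|X_t-X_{kh}|\le C\sqrt h$ on each sampling interval. It gives $\liminf_{h\to0}\sE_h^*\ge\sE^*$. For the reverse inequality we use three known results.
\begin{itemize}
\item There is $V^*\in C^2(\R^d)$ with $V^*/\cV\to0$ at infinity and $\min_\zeta[\sL_\zeta V^*+c(\cdot,\zeta)]=\sE^*$ \cite[Theorems 3.7.11 and 3.7.12]{ABG}.
\item For bounded Lipschitz data, restricting to $\U$-valued controls that are constant on sampling intervals increases the optimal cost on $[0,T]$ by at most $C_Th^{1/4}$, uniformly in the initial state \cite[Theorem 2.1]{JPR}.
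\item For a finite action set, a bounded cost and positive transition densities, \eqref{harris} implies that a deterministic stationary policy is average cost optimal among all policies of the sampled model \cite[Theorem 10.3.6]{HL}.
\end{itemize}
It\^o's formula under a minimizing selector for $V^*$, together with \eqref{lyap}, shows that the optimal cost on $[0,T]$ is at most $T\sE^*+C\cV(x)$. Let $\delta_h$ be the Hausdorff distance between $\U_h$ and $\U$. By Gronwall's inequality, rounding the actions to $\U_h$ changes the cost on $[0,T]$ by at most $C_T\delta_h$.

Now repeat an optimal $\lfloor T/h\rfloor$-step policy of the sampled model. By \eqref{lyap}, for $T>1$,
\[
\sE_h^*\le\frac{T\sE^*+C+C_T(h^{1/4}+\delta_h)}{T-1}+C\sqrt h .
\]
Let $h\to0$ and then $T\to\infty$.
\end{proof}

\end{document}
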